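# A Short Proof of the Space and Time Bounds for k-median Cost Evaluation in Planar Dynamic Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic geometric stream inserts and deletes points of a $\Delta\times\Delta$ grid, and only a small summary of the points can be kept. We consider estimating, within a factor $1\pm\epsilon$, the k-median cost of $k$ given grid points. The stream and the query are assumed independent of the algorithm's random bits. Shrivastava's thesis [1] states space, update time and query time bounds for this problem.

We give a short elementary proof that meets all three bounds and improves two of them. The algorithm hashes grid counts, treats each bucket as its member closest to the centers, and samples buckets. Separately, we show that the exclusive count structure used in [1] cannot exist in its stated space. We also prove the smaller space and query bounds that the conclusion of [1] quotes without derivation.

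# Chapter 1. Introduction

## 1.1 Overview: Median Cost in a Data Stream

A streaming algorithm reads its input once and answers queries approximately from a sketch. Here the input is a sequence of insertions and deletions that defines a planar point set $P$. A query is a nonempty set $Q$ of at most $k$ centers, and it asks for

$$C=C(Q,P)=\sum_{p\in P}f(p),\qquad f(x)=\min_{q\in Q}\|x-q\|.$$

For $0<\epsilon,\delta\le 1/2$, the answer must lie in $(1\pm\epsilon)C$ with probability at least $1-\delta$.

## 1.2 Space and Time Bounds

Put $\lambda=\log(1/\epsilon)$ and $\Lambda=\log\Delta+\lambda/\epsilon$, with logarithms to base 2. The main result of [1], in its Section 4.4, is the first row below. Each entry is to be multiplied by $O(\log(1/\delta))$.

| | Space | Query time | Update time |
|---|---|---|---|
| Stated in [1] | $k\epsilon^{-2}\lambda^2\Lambda$ | $k\epsilon^{-1}\lambda\Lambda$ | $\lambda\Lambda$ |
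| Theorem 4.4.1 | $k\epsilon^{-2}\log\Delta$ | $k\lambda\log\Delta+(k+\lambda)\epsilon^{-2}$ | $\lambda\log\Delta$ |

Each entry of the second row is at most a constant times the entry above it.

## 1.3 Discrete Geometric Space

Points and centers have integer coordinates in $U=[0,\Delta)^2$. As in [1], $\log|P|=O(\log\Delta)$, only present points are deleted, and the guarantee is for a fixed stream and query. Space is counted in words of $O(\log\Delta)$ bits. Arithmetic, including arithmetic on distances, and random draws take unit time.

We round $k$ and $\Delta$ up to powers of two, with $\Delta\ge2$ and $k\le\Delta^2$. We may assume $1/\epsilon\le\Delta^2$, since otherwise one counter per grid point meets all our bounds.

## 1.4 Outline

Chapter 2 lists three standard tools, and Chapter 3 discusses earlier algorithms. Chapter 4 is the entire proof of the main result and uses only Chapter 2. Chapter 5 is a supplement on the different bounds quoted in the conclusion of [1]. Chapter 6 concludes.

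# Chapter 2. Preliminaries

- **Hashing** [7]. Let $w$ be a power of two, and let $w$ and the keys fit in $O(1)$ words. There is a random function from keys to $\{0,\dots,w-1\}$ with uniform, pairwise independent values that takes $O(1)$ space and evaluation time.
- **Alias method** [8]. Given $R$ nonnegative weights, not all zero, $O(R)$ preprocessing time lets us draw an index with probability proportional to its weight in $O(1)$ time.
- **Median of repetitions.** If an estimate lies in an interval with probability at least $3/4$, then the median of $O(\log(1/\delta))$ independent copies lies there with probability at least $1-\delta$. This follows from the Chernoff bound.

# Chapter 3. Earlier Algorithms

## 3.1 Overview

Indyk [2] expresses the cost through *exclusive counts*, the numbers of points outside balls around $Q$. He estimates them by discarding the hash buckets that the balls hit, a device we also use. The thesis [1] keeps this reduction and adds Count-Min sketches, dyadic ranges and a simultaneous range query structure.

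Other work solves stronger problems with more machinery. Frahling and Sohler [3] maintain a coreset. Indyk and Price [4] show that $O(k/\epsilon^2)$ grid cells per scale suffice to approximate the input. They find these cells from hashed counts by sparse recovery, in time $O(k\epsilon^{-2}\log(\Delta^2/k))$.

The closest argument to ours is that of Braverman, Frahling, Lang, Sohler and Yang [5]. We take from it the telescoping sum over nested grids and the idea of sampling its terms away from the centers. Their coreset algorithm also needs heavy hitters, sparse recovery, guesses of the optimum and a pseudorandom generator. Guo et al. [6] combine a telescoping sum with inner product estimation to get a cost oracle against adaptive streams, with space stated up to polylogarithmic and $\mathrm{poly}(1/\epsilon)$ factors.

Our simplification is that nothing has to be recovered from the data, because the query tells us how to read each bucket. This is the principle of decoding with side information, familiar from Wyner–Ziv coding [9].

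## 3.2 Exclusive Count

Theorem 4.3.1 of [1] estimates the number $XC$ of points outside $k$ query squares of side at most $L$, using $O(kL\epsilon^{-1}\log^2L\log(1/\delta))$ words. Its proof bounds the number of points outside *one* range by $XC$, but that inequality goes the other way. The step cannot be repaired.

We use the augmented indexing bound [10]. Alice holds $n$ bits, and Bob holds an index and all bits after it. If one message from Alice lets Bob find the indexed bit with probability $2/3$, then it has $\Omega(n)$ bits, even with shared randomness.

**Theorem 3.2.1.** *Let $\Delta=2L$. A structure that supports insertions and deletions, and decides with probability $2/3$ whether $XC=0$ for two query squares of side $L$, needs $\Omega(L^2)$ bits.*

*Proof.* Index Alice's bits by $\{L,\dots,2L-1\}^2$ in lexicographic order. She inserts the points whose bit is 1 and sends the structure. Bob, with index $(i,j)$, deletes the later points and queries
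$$[i-L,i)\times[L,2L)\quad\text{and}\quad[L,2L)\times[j-L,j).$$
These squares cover every earlier point and miss $(i,j)$. So $XC$ equals his bit. □

For $k=2$, $\epsilon=1/2$ and $\delta=1/3$, the structure of [1] would decide this in $O(L\log^3L)$ bits. We therefore prove its median cost result by another route.

# Chapter 4. A Short Proof of the Space and Time Bounds

## 4.1 Overview

We write $f(p)$ as a sum with one term per scale, bound the effect of hash collisions on that sum, and estimate the sum by sampling. Let $M$ be the least power of two with $M\ge2400/\epsilon$.

## 4.2 Telescoping Sum

The *scales* are $s=\frac12,1,2,\dots,\Delta$. Let $G_s=U\cap s\mathbb Z^2$, and let $x_s=s\lfloor x/s\rfloor$ be $x$ rounded down in both coordinates. Then $\|x-x_s\|\le\sqrt2s$, and $\|z-z_{2s}\|\le\sqrt2s$ for $z\in G_s$. Note that $f$ is 1-Lipschitz.

Call $z\in G_s$ *near* if $f(z)<2s$, and *far* otherwise. Define

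$$F_s(z)=\begin{cases}0&\text{if }f(z)<2s,\\ f(z)&\text{otherwise,}\end{cases}\qquad g_s(z)=F_s(z)-F_{2s}(z_{2s}).$$

**LEMMA 1.** *Let $p\in P$ and $z\in G_s$.*

*(a) $f(p)=\sum_s g_s(p_s)$.*

*(b) $|g_s(z)|\le6s$, and $g_s(z)=0$ if $z$ is near.*

*(c) If $p_s$ is far, then $2s\le f(p_s)\le4f(p)$.*

*Proof.* (a) The sum telescopes to $F_{1/2}(p)-F_{2\Delta}(0)$. The second term is zero. The first is $f(p)$, because $f(p)$ is either zero or at least 1.

(b) If $z$ is near, then $f(z_{2s})<2s+\sqrt2s<4s$, so both terms of $g_s(z)$ vanish. Otherwise
$$|g_s(z)|\le|f(z)-f(z_{2s})|+|f(z_{2s})-F_{2s}(z_{2s})|\le\sqrt2s+4s.$$

(c) Since $f(p_s)\ge2s$, we have $f(p)\ge f(p_s)-\sqrt2s\ge f(p_s)/4$. □

## 4.3 Hashing and Reading the Buckets

Each scale has a table of $w=kM^2$ buckets. Write $z\in G_s$ as $z/s=M\beta+(i,j)$, with $\beta\in\mathbb Z^2$ and $0\le i,j<M$, and call $\beta$ its *block*. With $\eta$ a hash function from Chapter 2, put $z$ in bucket

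$$h_s(z)=(\eta(\beta)+Mi+j)\bmod w.$$

Distinct points of one block never collide. Points of different blocks collide with probability $1/w$. The sketch has one counter $T_s[b]$ per bucket, initially zero.

- **Insert($p$):** add 1 to $T_s[h_s(p_s)]$ for every $s$.
- **Delete($p$):** subtract 1 from the same counters.

Given $Q$, consider the points $z\in G_s$ in bucket $b$ with $f(z)\le Ms$. The one with least $f(z)$ is the *representative* of the bucket, with ties broken lexicographically. Let $\gamma_s(b)$ be the value of $g_s$ at the representative, or 0 if there is none.

A bucket that contains a near point has a near representative, so its value is 0 by Lemma 1(b). Define

$$\tilde C=\sum_{s,b}T_s[b]\,\gamma_s(b)=\sum_{p\in P}\sum_s\gamma_s(h_s(p_s)).$$

**LEMMA 2.** $E|\tilde C-C|\le576\,C/M$.

*Proof.* Fix $p\in P$, and put $r=4f(p)$ and $\rho=3r/M$. The error at scale $s$ is $|\gamma_s(h_s(p_s))-g_s(p_s)|$. It is at most $12s$, and it is zero if $p_s$ is near or represents its bucket.

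Suppose $p_s$ is far and $s>\rho$. By Lemma 1(c), $2s\le f(p_s)\le r<Ms$. So $p_s$ represents its bucket unless it collides with another $z\in G_s$ having $f(z)\le r$. There are at most $k(2r/s+1)^2\le9kr^2/s^2$ such points. A collision therefore has probability at most $9kr^2/(s^2w)=\rho^2/s^2$.

The expected total error for $p$ is thus at most

$$\sum_{s\le\rho}12s+\sum_{s>\rho}12s\cdot\frac{\rho^2}{s^2}\le24\rho+24\rho=\frac{576f(p)}M.$$

Sum over $p$ and apply Lemma 1(a). □

## 4.4 Median Cost Evaluation

To answer quickly, we estimate $\tilde C$ by sampling. The operation **Eval($Q$)** is as follows.

1. Temporarily set to zero the counter of each bucket that contains a near point. This does not change $\tilde C$.
2. Let $W=\sum_{s,b}s\,T_s[b]$. If $W=0$, the answer is $\hat C=0$.
3. Otherwise draw $M^2$ independent pairs $(s,b)$, each with probability $s\,T_s[b]/W$. The answer $\hat C$ is the average of $W\gamma_s(b)/s$ over these pairs.
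4. Restore the counters.

**LEMMA 3.** $E|\hat C-\tilde C|\le24\,C/M$.

*Proof.* Fix the hash function. If $W=0$, then $\hat C=\tilde C=0$. In general, a point $p$ adds $s$ to $W$ only when $p_s$ is far, and then $s\le2f(p)$. These scales sum to at most $4f(p)$, so $W\le4C$. Each sample has mean $\tilde C$ and absolute value at most $6W\le24C$. The average of $M^2$ samples therefore has standard deviation at most $24C/M$. □

**Theorem 4.4.1.** *In the model of Section 1.3, there is a sketch that, for any fixed stream and query $Q$, returns a value in $(1\pm\epsilon)C(Q,P)$ with probability at least $1-\delta$. It uses*

- *space $O(k\epsilon^{-2}\log\Delta\,\log(1/\delta))$,*
- *update time $O(\lambda\log\Delta\,\log(1/\delta))$,*
- *query time $O\big((k\lambda\log\Delta+(k+\lambda)\epsilon^{-2})\log(1/\delta)\big)$.*

*Proof.* Lemmas 2 and 3 give $E|\hat C-C|\le600C/M\le\epsilon C/4$. By Markov's inequality, one copy succeeds with probability at least $3/4$. We return the median of $O(\log(1/\delta))$ copies, so it remains to count the resources of one copy.

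*Space and updates.* Store each table as $k$ complete binary trees with $M^2$ leaves each, where every node holds the sum of the counters below it. The space is $O(kM^2\log\Delta)$. Changing a counter takes $O(\lambda)$ time, and an update changes one counter per scale.

*Drawing the samples.* Each center has $O(1)$ points of $G_s$ within distance $2s$, so steps 1 and 4 take $O(k\lambda\log\Delta)$ time. From the $O(k\log\Delta)$ roots, each weighted by its scale times its sum, compute $W$ and an alias table. To draw a pair, draw a root and walk down, choosing each child in proportion to its sum. This takes $O(\lambda)$ time.

*Evaluating a sample.* The disc of radius $Ms$ around a center $q$ meets at most nine blocks. Each block has at most one point $z$ in bucket $b$, found by solving $Mi+j=(b-\eta(\beta))\bmod w$. Among these at most $9k$ pairs $(q,z)$, keep those with $z\in G_s$ and $\|z-q\|\le Ms$. The closest pair, if there is one, gives the representative. Two evaluations of $f$ then give $\gamma_s(b)$. Hence each of the $M^2$ samples costs $O(k+\lambda)$ in all. □

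This completes the proof of the main result.

# Chapter 5. Supplement: Smaller Space and Query Bounds

## 5.1 Overview

The conclusion of [1] quotes space $O(k\epsilon^{-1}\lambda^4\Lambda)$ and query time $O(k\lambda^2\Lambda)$, with no update time or failure probability. These bounds are not derived there. We show that they also hold, for any constant failure probability.

The method replaces counts by local polynomial moments, as in the fast multipole method [11]. We also use the standard Whitney decomposition and nested nets. Finally, we use that the Voronoi diagram of $j\ge2$ planar points has $O(j)$ edges and can be built in $O(j\log j)$ time [12].

In this chapter, $M=\Theta(1/\epsilon)$ is a power of two, with a sufficiently large implied constant.

## 5.2 Piecewise Polynomial Approximation

A *cell* is a square $z+[0,s)^2$ with $z\in G_s$. It is near or far according to its corner $z$. The root $U$ is near, and the parent of a near cell is near, as in Lemma 1(b).

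A *top cell* is a far cell with a near parent. There are $O(k)$ near cells and top cells per scale. Every $p\in P\setminus Q$ lies in exactly one top cell, while points of $Q$ lie only in near cells. On a top cell of side $\sigma$, we have $\sigma/2\le f\le7\sigma$.

For powers of two $r$, define nets $N_r$ as follows. Put $N_r=Q$ for $r\le1$. For $r\ge1$, let $N_{2r}$ be a maximal subset of $N_r$ with pairwise distances at least $2r$. Every center is within $2r$ of $N_r$.

For a top cell $V$ of side $\sigma$, let $Q_V$ consist of the points of $N_{\sigma/M}$ within $8\sigma$ of $V$. Then $|Q_V|=O(M^2)$, and for $x\in V$,

$$f(x)\le\operatorname{dist}(x,Q_V)\le f(x)+2\sigma/M\le8\sigma.\tag{1}$$

Starting from $V$, split a cell into four whenever it meets a Voronoi edge of $Q_V$ and its side exceeds $\max(1/2,\sigma/M)$. Call $V$ and all the resulting cells *active*.

**LEMMA 4.** *There are $O(k\Lambda)$ near and active cells. They can be listed in expected time $O(k\Lambda)$, together with a nearest point of $Q_V$ for the corner of each active cell in $V$.*

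*Proof.* The set $Q_V$ has diameter below $32\sigma$, so it has at most one point of $N_{32\sigma}$. A center lies in $N_{\sigma/M}\setminus N_{32\sigma}$ for $O(\lambda)$ scales $\sigma$, and in $O(1)$ sets $Q_V$ per scale. Hence
$$\sum_V(|Q_V|-1)=O(k\lambda).$$
The diagrams thus have $O(k\lambda)$ edges in total and take $O(k\lambda^2)$ time to build.

An edge meets $O(\sigma/s)$ cells of side $s$ in its top cell, and so $O(M)$ active cells there. This gives $O(kM\lambda)$ incidences between edges and cells. Each split cell has such an incidence, which proves the count.

With a hash dictionary of grid squares, the greedy nets, near cells, top cells and sets $Q_V$ take expected time $O(k)$ per scale. Each active cell keeps a list of the edges that meet it, obtained below the top by filtering its parent's list.

For a top cell, find the nearest point by scanning $Q_V$. For any other active cell, scan the parent's nearest point and the sites of the edges in the parent's list. This suffices, since a different nearest site has a Voronoi boundary point on the segment between the two corners. □

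Identify the plane with $\mathbb C$. Put $t=2\log M$ and $S(\zeta)=\sum_{j=0}^t\binom{1/2}{j}\zeta^j$. Since $\sum_{j\ge0}|\binom{1/2}{j}|=2$, for $|\zeta|\le2^{-1/2}$ we have $|S(\zeta)-\sqrt{1+\zeta}|\le1/M$, and therefore

$$\big|\,|S(\zeta)|^2-|1+\zeta|\,\big|\le4/M.\tag{2}$$

For an active cell $c\subseteq V$ with corner $z$ and side $s$, let $q\in Q_V$ be nearest to $z$, and define

$$a_c(x)=|z-q|\,\Big|S\Big(\frac{x-z}{z-q}\Big)\Big|^2.$$

Put $a_c=0$ for near cells. For an active cell $c$ with parent $c'$, let
$$\phi_c(u)=\frac{(a_c-a_{c'})(z+su)}{s}.$$
Put $\phi_c=0$ for all other cells. Each $\phi_c$ has degree at most $t$ in each of $u$ and $\bar u$, and its coefficients take $O(t^2)$ time to compute.

Write $c(p,s)$ for the cell of side $s$ containing $p$, and $u(p,s)=(p-p_s)/s$.

**LEMMA 5.** *Each $\phi_c$ is $O(1)$ in absolute value on $[0,1)^2$, and the absolute values of its coefficients sum to $O(M)$. For every $p\in P$,*
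$$\sum_s s\,\phi_{c(p,s)}(u(p,s))=(1\pm O(1/M))f(p).$$

*Proof.* An active cell $c$ is far, so $2s\le|z-q|\le8\sigma$. By (2), $a_c(x)$ is within $32\sigma/M$ of $|x-q|$ on $c$. Also $|x-q|$ is within $3s$ of $\operatorname{dist}(x,Q_V)$. By (1) and $s\ge\sigma/M$, we get $|a_c-f|=O(s)$ on $c$. The same holds on near cells, so $|\phi_c|=O(1)$.

In $a_c(z+su)$, and in $a_{c'}(z+su)$ when $c'$ is active, the argument of $S$ has the form $\alpha+\beta u$ with $|\alpha|+|\beta|\le1$. Each of these two polynomials thus has absolute coefficient sum at most $4\cdot8\sigma\le32Ms$. This gives the second claim.

For $p\in Q$, the displayed sum is zero. Otherwise it telescopes to $a_c(p)$, where $c$ is the smallest active cell containing $p$. If $s=\sigma/M$, the error is $O(\sigma/M)$ by the first paragraph. If not, then either $s=1/2$ and $p=z$, or $c$ meets no Voronoi edge. In both cases $|p-q|=\operatorname{dist}(p,Q_V)$, and the error is again $O(\sigma/M)$. Finally, $\sigma\le2f(p)$. □

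## 5.3 Median Cost Evaluation

Let $m=O(k\Lambda)$ be the bound of Lemma 4, which does not depend on $Q$. Hash the cells of all scales, pairwise independently, into one table whose size is the least power of two that is at least $Mm$. Each bucket has a counter for every pair $0\le i,j\le t$.

- **Insert($p$):** for each $s$, add $s[u^i\bar u^j]$ to counter $(i,j)$ in the bucket of $c(p,s)$. Here $u=u(p,s)$, and the brackets round real and imaginary parts down to multiples of $M^{-2}$.
- **Delete($p$):** subtract the same quantities.
- **Eval($Q$):** in each bucket with an active cell and no near cell, choose one active cell $c$. Evaluate $\phi_c$ with each monomial replaced by its counter. Return the real part of the total.

**Theorem 5.3.1.** *In the model of Section 1.3, the accuracy guarantee of Theorem 4.4.1 can also be met with space $O(k\epsilon^{-1}\lambda^2\Lambda\log(1/\delta))$ and query time $O(k\lambda^2\Lambda\log(1/\delta))$.*

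*Proof.* The answer is a sum of contributions from pairs $(p,s)$, which we compare with the terms in Lemma 5. If $c(p,s)$ is near, both are zero.

Otherwise $s\le2f(p)$, and rounding causes an error of $O(s/M)$. Any further error requires $c(p,s)$ to collide with another near or active cell. This has probability at most $1/M$ and causes an error of $O(s)$. Summing over $s$ and $p$, the expected absolute error is $O(C/M)$. By the choice of $M$, the error exceeds $\epsilon C$ with probability at most $1/8$.

Since $|u^i\bar u^j|\le M^2$, each counter fits in $O(1)$ words, and the space is $O(Mmt^2)$. Grouping the listed cells by bucket with a dictionary, a query takes expected time $O(mt^2)$. Stop it and return 0 after eight times this bound, which adds at most $1/8$ to the failure probability. Take the median of $O(\log(1/\delta))$ copies. □

An update here changes $O(\lambda^2\log\Delta)$ counters per copy, more than in Chapter 4.

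# Chapter 6. Conclusion and Future Work

The median cost bounds of Section 4.4 of [1] follow from a telescoping sum, one collision estimate and one variance estimate. The bounds quoted in its conclusion also hold, by the separate construction of Chapter 5.

Our guarantees are for a fixed query. Replacing $\delta$ by $\delta\Delta^{-2k}$ makes them hold for all sets of $k$ grid centers at once, so exhaustive search finds a $(1+O(\epsilon))$-approximate k-median among those sets. This adds $2k\log\Delta$ to the factor $\log(1/\delta)$. It would be interesting to avoid that cost with an equally short argument.
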